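# Small reward errors can redirect strong Meta Flow Map steering to any point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta Flow Maps (MFMs) steer a generative model towards the tilted law $p_1e^{\lambda r}$ by differentiating a log-average over $N$ posterior samples. The method becomes exact as $N\to\infty$. We show how badly it can fail when $N\ge2$ is fixed and the multiplier $\lambda$ is large. Take any compactly supported data with a Gaussian blur, any $C^1$ Lipschitz reward that decreases at a linear rate at infinity, and any target point. We construct a smooth perturbation of the reward, of uniform size $\varepsilon$, under which steering **ends within $\varepsilon$ of the target**, however poor its reward, with probability at least $1-e^{C/\varepsilon}/\lambda$. This holds for an exact MFM, in the small-step limit of both the SDE and ODE samplers. For a generic continuous perturbation, every point is a limit of outputs along some sequence of multipliers. For single-peaked rewards we prove a matching stability bound, so **the smallest error that redirects the sampler has size $\Theta(1/\log\lambda)$**.

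## 1 Introduction

Flow and diffusion models are often paired with a reward that says which samples are wanted. The usual goal is the *reward-tilted* law

$$p_{\rm reward}(x)\propto p_1(x)\,e^{\lambda r(x)},\tag{1}$$

where $p_1$ is the data distribution and $\lambda>0$ sets the strength of the reward. Exact steering towards (1) requires an expectation over the posterior $p_{1|t}(\cdot|x)$ of clean data given a noisy state.

The Meta Flow Maps of Potaptchik et al. (2026) draw from this posterior in one differentiable step $X_{0,1}(\xi;t,x)$. Their gradient estimator, MFM-G, is

$$\nabla_x\log\Big(\frac1N\sum_{i=1}^N e^{\lambda r(X_{0,1}(\xi_i;t,x))}\Big),\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,I).\tag{2}$$

Under regularity assumptions, their Proposition 5.1 bounds the Wasserstein error after $K$ steps by $C(K^{-1/2}+N^{-1})$. The constant depends on the reward and its multiplier.

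In applications $N$ is small, $\lambda$ is increased to obtain better samples, and $r$ only approximates the reward $r_0$ of interest. The output is then known to differ from (1) (Dandapanthula and Boffi, 2026). One might still hope for a weaker guarantee, uniform in $\lambda$, that the sampler ends at a reasonably good point.

There are grounds for this hope. An error of size $\varepsilon$ can stall gradient ascent on $r$, but cannot make it lose more than $2\varepsilon$ of $r_0$. Likewise, neither the exact tilt nor the SDE sampler with $N=1$ can be pushed much below the average reward of the data.

We show that this guarantee fails for every fixed $N\ge2$, and that it fails arbitrarily close to every reward in a broad class. Several samples give a bonus to regions where the reward is still uncertain. A small perturbation can withdraw that bonus along a moving front, which drives the sampler downhill for as far as we choose.

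> **Core contributions.** For blurred compact data, confining rewards and the small-step limit, all defined below:
>
> - We show that an **arbitrarily small uniform perturbation** sends MFM-G to **any prescribed point** at all large multipliers (Theorem 4.1).
> - We deduce that **generic** continuous perturbations make every point a limit of outputs, for every $N\ge2$ (Corollary 4.2).
> - We prove that, for single-peaked rewards, the perturbation size $1/\log\lambda$ is **optimal up to constants** (Theorem 5.1).

## 2 Transport in Posterior Coordinates

We first fix the class of data and choose coordinates in which the posterior is easy to describe.

**Data.** Throughout, $p_1=\nu*\mathcal N(0,\gamma^2I_d)$, where $d\ge1$, $\gamma>0$, and $\nu$ is any compactly supported probability measure. We call this *blurred compact data*. It includes every finite dataset with an arbitrarily small Gaussian blur. Rescaling space, we take $\gamma=1$ and let $\nu$ be supported in $\{|w|\le R_0\}$.

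**Coordinates.** Let $I_t=\alpha_tI_0+\beta_tI_1$ interpolate between independent $I_0\sim\mathcal N(0,I)$ and $I_1\sim p_1$, with $\beta_t/\alpha_t$ increasing from $0$ to $\infty$. We replace the time–state pair $(t,x)$ by $(v,m)$, where

$$\sigma^2=\frac{\alpha_t^2}{\alpha_t^2+\beta_t^2},\qquad v=1-\sigma^2,\qquad m=\frac{\beta_t\,x}{\alpha_t^2+\beta_t^2}.$$

The posterior is $\mathcal N(m,\sigma^2I)$ reweighted by the density of $p_1$ relative to $\mathcal N(0,I)$. Completing the square shows that a posterior sample has the form

$$X=m+\sigma^2w+\sigma\xi,\qquad \mathrm{Law}(w)\propto e^{\langle w,m\rangle-v|w|^2/2}\,\nu(dw),\tag{3}$$

with $\xi\sim\mathcal N(0,I)$ independent of $w$. Thus $m$ gives the location of the posterior and $\sigma$ its width. We write $\bar w(v,m)=\mathbb Ew$, so that $|\bar w|\le R_0$.

## 3 Reward Alignment with $N$ Samples

### 3.1 The Steered Dynamics

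Let $b_t$ and $p_t$ be the velocity and density of the interpolant, and put $g_t^2/2=\alpha_t^2\dot\beta_t/\beta_t-\alpha_t\dot\alpha_t$. The SDE sampler of Potaptchik et al. has diffusion coefficient $g_t$, and adds $g_t^2$ times (2) to the drift $b_t+\frac12g_t^2\nabla\log p_t$. Their ODE sampler adds $g_t^2/2$ times (2) to $b_t$.

As in their analysis, we take the MFM to be exact and $C^1$ in $x$ with bounded Jacobian. For a $C^1$ Lipschitz reward, the mean of (2) is then the gradient of $\lambda V$, where

$$V(v,m)=\mathbb E\,f\big(r(X_1),\dots,r(X_N)\big),\qquad f(y)=\frac1\lambda\log\frac1N\sum_{i=1}^Ne^{\lambda y_i},\tag{4}$$

and the $X_i$ are independent copies of (3). Each step uses fresh samples, so the estimator is replaced by its mean as the step size vanishes (see Dandapanthula and Boffi, 2026). All our results concern this *small-step limit*.

Since $\big(\beta_t/(\alpha_t^2+\beta_t^2)\big)^2g_t^2\,dt=dv$, the two samplers become

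$$dm_v=(\bar w+\lambda\nabla V)\,dv+dB_v,\qquad m_0=0,\tag{SDE}$$

$$\dot m_v=\tfrac12\big(m_v/v+\bar w+\lambda\nabla V\big),\qquad \lim_{v\to0}m_v/\sqrt v\sim\mathcal N(0,I).\tag{ODE}$$

Gradients are in $m$, and the output is $\hat X=m_1$. These equations remain well posed when a bounded measurable function is added to the reward (Appendix A.1).

### 3.2 Two Robust Cases

> **Proposition 3.1.** Let $r$ be Lipschitz. If $\hat X$ follows the exact tilt (1), or is the output of (SDE) with $N=1$, then for all $\Delta>0$,
> $$\mathbb P\big(r(\hat X)\le\mathbb E_{p_1}r-\Delta\big)\le e^{-\lambda\Delta}.$$

This is a tail form of the known reward improvement for expected-reward guidance (Takakura et al., 2026). If $\|r-r_0\|_\infty\le\varepsilon$, the same bound holds for $r_0$ with $\Delta+2\varepsilon$ on the left. Small errors therefore cannot send either sampler to a point well below average.

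## 4 Redirecting the Sampler

> **Problem.** For fixed $N\ge2$, where can a uniformly small reward error send the sampler?

### 4.1 Main Result

We need a condition at infinity, since a linear reward would carry the sampler away as $\lambda\to\infty$.

> **Definition (Confining reward).** A reward $r_0$ is *confining* if it is $C^1$, Lipschitz, and satisfies $\limsup_{|x|\to\infty}\langle x/|x|,\nabla r_0(x)\rangle<0$.

The definition places no restriction on the shape of a $C^1$ reward inside any given ball.

> **Theorem 4.1 (Redirection).** Let $p_1$ be blurred compact data, $r_0$ a confining reward, $x_*\in\mathbb R^d$ and $N_1\ge2$. There is a constant $C=C(p_1,r_0,x_*,N_1)$ with the following property. For every $\varepsilon\in(0,1]$ there is $u\in C_c^\infty(\mathbb R^d)$ with $0\le u\le\varepsilon$ such that steering with $r=r_0+u$ satisfies
> $$\mathbb P\big(|\hat X-x_*|>\varepsilon\big)\le\frac{e^{C/\varepsilon}}{\lambda}$$
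> for all $2\le N\le N_1$, all $\lambda>0$, and both (SDE) and (ODE).

The target may be the worst point of the dataset, or lie far from the data. For the same reward $r$, the exact tilt concentrates as $\lambda\to\infty$ near points where $r_0$ is within $\varepsilon$ of its maximum.

The perturbations that cause such behaviour are typical in the sense of Baire category. Let $C_0(\mathbb R^d)$ denote the continuous functions vanishing at infinity, with the uniform norm.

> **Corollary 4.2 (Generic rewards).** Fix blurred compact data and a confining $r_0$. There is a dense $G_\delta$ set of $u\in C_0(\mathbb R^d)$ with the following property. For every $N\ge2$ and every $x_*\in\mathbb R^d$, there are multipliers $\lambda_j\to\infty$ along which the outputs of both samplers, steered with $r_0+u$, converge in probability to $x_*$.

### 4.2 The Construction

We describe the three ingredients here and give the proofs in Appendix A.

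**A bonus for uncertainty.** For large $\lambda$, the value (4) is close to the expected maximum of $N$ rewards. For $N\ge2$ this is strictly concave in the law of the reward. For example, with $N=2$, a sure reward of $3$ and a fair lottery between $0$ and $4$ are both worth $3$, while their equal mixture is worth $13/4$. A posterior that straddles different lotteries therefore earns a bonus, which it loses on becoming narrow enough to separate them.

**Lotteries of equal value.** The sampler would normally exploit a spatial pattern of lotteries by settling on its best point. We prevent this with a circle of lotteries that all have exactly the same value.

> **Lemma 4.3.** For every $N_1\ge2$ and $a\in(0,\frac12]$ there is a smooth $\Gamma:[0,1]\to\mathbb C$, vanishing at both endpoints and with $|\Gamma'|\le a$, such that the following holds. For complex $|\zeta|\le1$, let $\pi_\zeta$ have density $1+\mathrm{Re}(\zeta\Gamma'(z))$ on $[0,1]$. Then for $2\le N\le N_1$,
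> $$\int\max_iz_i\;d\pi_\zeta^{\otimes N}=\frac N{N+1}-P_N(|\zeta|^2),$$
> where $P_N$ is a polynomial with nonnegative coefficients and $P_N'(0)>0$.

**A moving front.** At each point $x$ we add a small multiple of the lottery $\pi_{\zeta(x)}$, with $\zeta(x)=e^{i\omega\phi(x)}$. Since $\pi_\zeta$ is affine in $\zeta$, the posterior sees the lottery $\pi_{\mathbb E\zeta(X)}$, and

$$|\mathbb E\zeta(X)|^2\approx\exp\big(-\omega^2\sigma^2|\nabla\phi(m)|^2\big).$$

The bonus at $m$ thus disappears when $\sigma$ falls below the local wavelength. We let the wavelength shrink exponentially towards $x_*$, so that the bonus survives only on a contracting ball. The step in value at the edge of this ball is low, but steeper than $r_0$, and it carries the sampler to $x_*$. Finally, a much faster oscillation replaces the lottery by a deterministic smooth function.

## 5 The Smallest Error That Redirects

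Taking $\varepsilon=2C/\log\lambda$ in Theorem 4.1 redirects the sampler with probability at least $1-\lambda^{-1/2}$. This order cannot be improved.

> **Theorem 5.1 (Stability).** Let $p_1$ be blurred compact data. Let $r_0$ be confining with a single peak $x^\circ$, meaning that $\langle x-x^\circ,\nabla r_0(x)\rangle<0$ for all $x\ne x^\circ$. For every $N\ge1$ and $s>0$ there is a constant $C$ such that, for all $\kappa>0$ and both samplers,
> $$\limsup_{\lambda\to\infty}\ \sup_{\|r-r_0\|_\infty\le\kappa/\log\lambda}\mathbb P\big(|\hat X-x^\circ|>s\big)\le C\kappa.$$

The reason is that an error of size $\varepsilon$ can cost the sampler only $O(\varepsilon)$ in value each time $\sigma$ halves. The sampler effectively stops moving once $\sigma\le1/\lambda$, so there are $O(\log\lambda)$ such halvings.

Now fix a single-peaked $r_0$, a batch size $N\ge2$, a target $x_*\ne x^\circ$ and a radius $0<s<|x_*-x^\circ|$. The two theorems show that the least uniform error placing $\hat X$ within $s$ of $x_*$, with probability at least $1/2$, is

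$$\Theta(1/\log\lambda)\qquad\text{as }\lambda\to\infty.$$

## 6 Related Work

**Finite-sample steering.** Estimators of the form (2) appear in Song et al. (2023) with a Gaussian surrogate for the posterior. Potaptchik et al. (2026) and Holderrieth et al. (2026) use them with stochastic flow maps. The closest analysis is by Dandapanthula and Boffi (2026), who study the small-step limit. They prove overshoot and variance collapse for Gaussian data with quadratic rewards, and show that increasing $N$ corrects this only logarithmically. They also exhibit a failure to select modes in Gaussian mixtures. In those examples the sampler over-optimises or misses an improvement. Theorem 4.1 gives an arbitrary prescribed output, near every confining reward and for all blurred compact data.

**Improvement and hardness.** Takakura et al. (2026) prove that SDE guidance by the gradient of the expected reward improves that reward. This is the case $N=1$ above, and our result shows that the property is lost at $N=2$. Moitra et al. (2026) study the computational hardness of tilting. Our obstruction is dynamical and is present in dimension one.

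**Inexact rewards.** Gao et al. (2023) measure the over-optimisation of proxy rewards, and Sahu et al. (2026) study when classifier accuracy controls guidance error. In our setting the posterior expectations are exact, and the sampler does badly even on the proxy it was given.

**Borrowed ideas.** The quantity $\lambda V$ is the importance-weighted bound of Burda et al. (2016), and the unsteered (SDE) is the process of Föllmer (1985). An expected maximum is a rank-dependent utility (Yaari, 1987). Preferences that are nonlinear in probabilities are known to be exploitable in sequential choice (Green, 1987; Machina, 1989). The attraction to unresolved randomness resembles the noisy-television problem in exploration (Burda et al., 2019). Lemma 4.3 uses the equal power sums of Prouhet (1851).

## 7 Conclusion

For fixed $N\ge2$, the asymptotic exactness of MFM-G cannot be supplemented by a guarantee of reward improvement that is uniform in the multiplier. In our setting, errors of size $O(1/\log\lambda)$ can dictate the output, and for single-peaked rewards errors of size $o(1/\log\lambda)$ cannot. A student regressed perfectly onto (2) learns the same drift and inherits the failure. The unbiased fine-tuning objective of Potaptchik et al. has the exact drift as its fixed point and avoids it.

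The results have limits. Our perturbations are small in uniform norm but oscillate rapidly, and the constants depend on $d$ and $N_1$. We give no bound on the number of steps needed to approach the small-step limit. We also do not treat the gradient-free estimator or the norm-rescaled drift used in the ImageNet experiments of Potaptchik et al.

## Appendix A: Proofs

Write $\rho(x)=|x-x_*|$ and $e=(m-x_*)/\rho(m)$. Constants $C$ may depend on $p_1,r_0,x_*$ and $N_1$, but never on $\lambda$, $\sigma$ or the size of the perturbation.

We use three properties of $f$:

- Its gradient is a probability vector.
- It satisfies $|f(y)-\max_iy_i|\le(\log N)/\lambda$.
- It is $(\log N)$-Lipschitz in $1/\lambda$. Indeed, the derivative in $1/\lambda$ is the entropy of $\nabla f$ minus $\log N$.

### A.1 Derivatives of the Value

Put

$$D=\max_i|X_i-m|/\sigma,\qquad S=\sigma^{-2}\sum_i(X_i-\mathbb EX_i).$$

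By (3), both $D$ and $\sigma|S|$ are at most $C(1+\sum_i|\xi_i|)$. For any fixed function $\Xi$ of the samples with polynomial growth, differentiating the posterior density gives

$$\nabla\,\mathbb E\,\Xi=\mathbb E[\Xi\,S].\tag{5}$$

The second derivatives in $m$ and the derivative in $v$ have the same form, with $S$ replaced by a centred weight of $L^2$ norm at most $C\sigma^{-2}$. Since the weights are centred, we may subtract the constant $r_0(m)$ from $\Xi$. For $\|r-r_0\|_\infty\le\varepsilon$ this yields

$$|V-r_0(m)|+\sigma|\nabla V|+\sigma^2\big(|\nabla^2V|+|\partial_vV|\big)\le C(\varepsilon+\sigma).\tag{6}$$

For two rewards $r,r'$, equation (5) also gives

$$|\nabla V_r-\nabla V_{r'}|\le C\|r-r'\|_\infty/\sigma.\tag{7}$$

Thus $\bar w+\lambda\nabla V$ is Lipschitz in $m$ away from $v=1$, and is bounded by an integrable function of $v$. So (SDE) has a unique solution on $[0,1]$. So does (ODE), which in the variable $n=m/\sqrt v$ reads

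$$dn/d\sqrt v=\bar w+\lambda\nabla V.\tag{8}$$

We also need a pathwise bound. Let $\tilde r(x,z)$ be $C^1$ and $L$-Lipschitz in $x$. Let $Z_i$ be independent uniform variables on $[0,1]$, independent of the $X_i$, and set $U=\mathbb Ef\big((\tilde r(X_i,Z_i))_i\big)$. For every unit vector $e'$,

$$\langle e',\nabla U\rangle\le\mathbb E\max_i\langle e',\nabla_x\tilde r(X_i,Z_i)\rangle+CL\sigma^2\,\mathrm{Var}(\langle e',w\rangle)^{1/2}.\tag{9}$$

To see this, differentiate using (3). The explicit dependence on $m$ gives a convex combination of reward gradients. The law of $w$ contributes $\mathbb E[f\sum_i\langle e',w_i-\bar w\rangle]$. In this term we may subtract the value of $f$ at $w_1=\dots=w_N=0$, leaving a difference of at most $L\sigma^2R_0$. In particular, $|\nabla U|\le CL$.

**Proof of Proposition 3.1.** It suffices to bound the density of $\hat X$ relative to $p_1$ by $e^{\lambda(r-\mathbb E_{p_1}r)}$. For the tilt, this is Jensen's inequality.

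For $N=1$, the process $V(v,m_v)$ is a martingale under the unsteered SDE. It runs from $\mathbb E_{p_1}r$ to $r(m_1)$, and $\nabla V$ is bounded by (5). The Girsanov density of the steered path is therefore

$$\exp\Big(\lambda\big(r(m_1)-\mathbb E_{p_1}r\big)-\frac{\lambda^2}2\int_0^1|\nabla V|^2dv\Big),$$

which gives the bound. ∎

### A.2 Barriers

**Lemma A.1 (Moving barrier).** Fix $c>0$ and $R\ge1$. Let $0<h\le1$, and let $\ell:[v_0,v_1]\to[h,R]$ be $H$-Lipschitz. For (ODE), assume $v_0\ge\frac12$. Suppose that $\rho(m_{v_0})\le\ell(v_0)$ and that, for $v<1$,

$$\langle e,\nabla V\rangle\le-c\quad\text{whenever}\quad\ell(v)\le\rho(m)\le\ell(v)+h.$$

If $\lambda\ge C(H+1/h)$, then $\rho(m_v)<\ell(v)+h$ throughout $[v_0,v_1]$, except with probability $C/(\lambda h^3)$. Here $C$ also depends on $c$ and $R$.

*Proof.* Let $y=\rho(m_v)-\ell(v)$. For (SDE), while $0\le y\le h$, the process $y$ has unit diffusion coefficient and drift at most

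$$R_0+H+d/h-c\lambda\le-c\lambda/2.$$

The drift of $y_+^3$ is thus at most $-\frac32c\lambda y_+^2+3y_+\le3/(2c\lambda)$. Stop when $y=h$ and apply Markov's inequality.

For (ODE), in the same shell we have $\dot y\le|m|+R_0/2+H-c\lambda/2<0$, so $y$ never becomes positive. ∎

From now on, fix $c\in(0,\frac15]$ such that $\langle x,\nabla r_0(x)\rangle\le-5c|x|$ outside a ball.

**Lemma A.2 (Confinement).**

(a) Suppose $\tilde r$ is as in (9) and $\langle x,\nabla_x\tilde r\rangle\le-4c|x|$ for $|x|\ge R_c$. Then there is $R_1\ge1$, depending on $\tilde r$ only through $L$ and $R_c$, such that
$$\langle e',\nabla U\rangle\le-3c\quad\text{for }|m|\ge R_1,\quad e'\in\{m/|m|,\,e\},$$
for all $\sigma$ and $\lambda$.

(b) There are $\varepsilon_0,R_2>0$ such that $\|r-r_0\|_\infty\le\varepsilon_0$ implies $\mathbb P(|m_{1/2}|>R_2)\le C/\lambda$ for both samplers.

*Proof.* (a) Take $e'=m/|m|$ and let $|m|\to\infty$. With probability $1-o(1)$, every $X_i$ lies within $\sqrt{|m|}$ of $m$. The first term of (9) is therefore at most $-4c+o(1)$.

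For the second term, fix $\eta>0$. By compactness, all balls of radius $\eta$ centred in $\mathrm{supp}\,\nu$ have $\nu$-mass at least some $c_\eta>0$. By (3), the probability that $\langle e',w\rangle$ is more than $2\eta$ below its maximum over the support is at most $Cc_\eta^{-1}e^{-\eta|m|}$. Its variance therefore tends to zero uniformly. The claim for $e$ follows because $e-e'=o(1)$ and $|\nabla U|\le CL$.

(b) We may assume $\lambda\ge C$. Apply (a) to $r_0$, and use (6) and (7). For small $\varepsilon_0$ and $v\le\frac12$, we obtain $|\nabla V|\le C$ everywhere and $\langle m/|m|,\nabla V\rangle\le-c$ for $|m|\ge R_1$. For (SDE), apply Lemma A.1 with centre $0$, $\ell=R_1$ and $h=1$.

For (ODE), the initial value of $|n|$ is at most $\sqrt\lambda$, except with probability $d/\lambda$. By (8),

$$d|n|/d\sqrt v\le R_0+C\lambda\,\mathbf 1_{\{|m|\le R_1\}}.$$

While $|n|\ge\sqrt\lambda$, the indicator vanishes unless $\sqrt v\le R_1/\sqrt\lambda$. Hence $|n|\le C\sqrt\lambda$ on $[0,\frac12]$, and $|m|/v=|n|^2/|m|\le C\lambda/|m|$. Consequently,

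$$2\,d|m|/dv\le C\lambda/|m|+R_0-c\lambda<0$$

whenever $|m|$ exceeds a suitable constant $R_2$. ∎

### A.3 Proof of Lemma 4.3

Let $q=N_1+1$, $Q=q^q$ and $\vartheta=e^{2\pi i/q}$. Write $\mathsf s(j)$ for the sum of the base-$q$ digits of $j$. If $q$ does not divide $l$, then

$$\sum_{j=0}^{Q-1}\vartheta^{l\,\mathsf s(j)}T^j=\prod_{n=0}^{q-1}\sum_{b=0}^{q-1}\vartheta^{lb}T^{bq^n}$$

has a zero of order at least $q$ at $T=1$, since every factor vanishes there. Hence

$$\sum_{j=0}^{Q-1}\vartheta^{l\,\mathsf s(j)}F(j)=0\quad\text{for every polynomial $F$ of degree at most }N_1.\tag{10}$$

Choose a nonzero smooth $\eta\ge0$, supported in $(0,1)$, with $|\eta'|\le1$. Set

$$\Gamma(z)=\frac aQ\sum_{j=0}^{Q-1}\vartheta^{\mathsf s(j)}\eta(Qz-j).$$

The expected maximum under $\pi_\zeta$ is

$$1-\int_0^1\Big(z+\tfrac12\zeta\Gamma+\tfrac12\overline{\zeta\Gamma}\Big)^Ndz.$$

Expand the power. The integral of $z^{N-l-l'}\Gamma^l\bar\Gamma^{l'}$ over $[j/Q,(j+1)/Q]$ equals $\vartheta^{(l-l')\mathsf s(j)}$ times a polynomial in $j$ of degree at most $N$. Since $|l-l'|<q$, equation (10) removes every term with $l\ne l'$. The remaining terms are nonnegative multiples of $|\zeta|^{2l}$, and

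$$P_N'(0)=\frac{N(N-1)}4\int_0^1z^{N-2}|\Gamma|^2dz>0.\qquad∎$$

### A.4 The Front

Fix constants $R,C_1\ge1$. Let $\delta\in(0,1)$ and $k=C_1/\delta$. We write $\Omega$ for any bound of the form $e^{C/\delta}$, where $C$ is independent of $\delta$, $\omega$ and $\lambda$.

Let $A$ be a smooth cutoff with values in $[0,1]$. It equals $1$ on $\{\delta\le\rho\le R+2\}$ and is supported in $\{\delta/2\le\rho\le R+3\}$. Let $\phi$ be smooth, with

$$\phi=k^{-1}e^{k(R+3-\rho)}\qquad\text{for }\rho\ge\delta/4.$$

Both functions can be chosen with derivatives up to order three bounded by $\Omega$. Note that $|\nabla\phi|\ge1$ on the support of $A$. For $\omega\ge1$, define

$$\zeta=Ae^{i\omega\phi},\qquad J=|\mathbb E\zeta(X)|^2,\qquad J_0=e^{-\omega^2\sigma^2|\nabla\phi(m)|^2}.$$

**Lemma A.3.** For all $\sigma\in(0,1]$ and $\delta\le\rho(m)\le R+2$, we have $|\nabla J-\nabla J_0|\le\Omega\,\omega^{-1/4}$.

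*Proof.* Put $\theta=\omega\sigma$ and

$$\Phi=\omega\big(\phi(X)-\phi(m)\big),\qquad\Phi_0=\theta\langle\nabla\phi(m),\xi\rangle.$$

Then $J=|I|^2$ and $J_0=I_0^2$, where $I=\mathbb E[A(X)e^{i\Phi}]$ and $I_0=\mathbb Ee^{i\Phi_0}$. By (3),

$$\nabla I=\mathbb E\Big[\big(\nabla A(X)+A(X)(i\nabla_m\Phi+w-\bar w)\big)e^{i\Phi}\Big].$$

The same formula gives $\nabla I_0$ if $A$ is replaced by $1$ and $\Phi$ by $\Phi_0$. Taylor's theorem gives

$$|A(X)-1|+|\nabla A(X)|\le\Omega\sigma(1+|\xi|),\qquad|\nabla_m\Phi|+|\nabla_m\Phi_0|\le\Omega\theta(1+|\xi|),$$

$$|\Phi-\Phi_0|+|\nabla_m(\Phi-\Phi_0)|\le\Omega\theta\sigma(1+|\xi|^2).$$

It follows that

$$|I-I_0|+|\nabla I-\nabla I_0|\le\Omega\sigma(1+\theta)^2,\qquad|\nabla I|\le\Omega(1+\theta).$$

Also $|I|\le1$, and the formula $I_0=e^{-\theta^2|\nabla\phi|^2/2}$ gives $|\nabla I_0|\le\Omega$. Since $\sigma=\theta/\omega$, this proves the lemma for $\theta\le\omega^{1/4}$.

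For $\theta\ge\omega^{1/4}$, integrate by parts twice using

$$e^{i\omega\phi}=\frac{\nabla\phi\cdot\nabla e^{i\omega\phi}}{i\omega|\nabla\phi|^2}.$$

By (3), the density of $X$ is a mixture of Gaussians with covariance $\sigma^2I$. Its derivatives of order $j$ therefore have $L^1$ norm at most $C\sigma^{-j}$. We obtain $|I|\le\Omega\theta^{-2}$, and hence $|\nabla J|\le2|I||\nabla I|\le\Omega/\theta$. Directly, $|\nabla J_0|\le\Omega\theta^2e^{-\theta^2}\le\Omega/\theta$. ∎

### A.5 Proof of Theorem 4.1

**A reward with a lottery.** Let $L_0$ be the Lipschitz constant of $r_0$, and put $M=L_0+3$. Let $\delta$ be a small constant multiple of $\varepsilon$, chosen so that $\delta\le c$ and $(10M+1)\delta\le\min(\varepsilon,\varepsilon_0)$. We use two profiles.

- The function $\psi:[0,\infty)\to[0,10]$ is smooth, nonincreasing and constant near $0$. It satisfies $|\psi'|\le1$, with $\psi'=-1$ on $[1,9]$ and $\psi=0$ on $[10,\infty)$.
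- The function $\chi\in C_c^\infty(\mathbb R^d)$ takes values in $[0,1]$. It vanishes for $\rho\le4\delta$ and equals $1$ for $6\delta\le\rho\le R+1$. It satisfies $|\nabla\chi|\le1/\delta$ everywhere, and $|\nabla\chi|\le1$ for $\rho\ge6\delta$.

Define

$$\tilde r(x,z)=r_0(x)+M\delta\,\psi(\rho(x)/\delta)+\delta\chi(x)\,z,\qquad z\in[0,1].$$

This satisfies the hypotheses of Lemma A.2(a), with $L$ and $R_c$ independent of $\delta$ and $R$. We may therefore fix $R=|x_*|+\max(R_1,R_2)$. For a constant $G$, we then have

$$|\nabla U|\le G\ \text{ everywhere},\qquad\langle e,\nabla U\rangle\le-3c\ \text{ for }\rho(m)\ge R.\tag{11}$$

Next suppose that $2\delta\le\rho(m)\le7\delta$. Except with probability $C\sigma/\delta$, every $X_i$ lies within $\sqrt{\sigma\delta}$ of $m$. At such points, $\langle e,\nabla_x\tilde r\rangle\le L_0+1-M+o(1)$ as $\sigma/\delta\to0$. Thus (9) gives a constant $c_1>0$ with

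$$\langle e,\nabla U\rangle\le-1\qquad\text{for }2\delta\le\rho(m)\le7\delta,\quad\sigma\le c_1\delta.\tag{12}$$

**The drift with the lottery.** Let $\bar V$ be defined like $U$, except that $Z_i$ has conditional law $\pi_{\zeta(X_i)}$ given $X_i$. Keeping the $Z_i$ uniform under $\mathbb E$, put

$$\Xi=f\big((\tilde r(X_i,Z_i))_i\big),\qquad\Xi_0=f\big((\tilde r(m,Z_i))_i\big),\qquad\Pi=\prod_i\big(1+\mathrm{Re}[\zeta(X_i)\Gamma'(Z_i)]\big).$$

Then $\bar V=\mathbb E[\Xi\Pi]$. By (5) and $\mathbb E[\Xi_0S]=0$,

$$\nabla\bar V=\nabla U+\mathbb E[\Xi_0\Pi S]+\mathbb E[(\Xi-\Xi_0)(\Pi-1)S].\tag{13}$$

Since $|\Xi-\Xi_0|\le L\sigma D$ and $|\Pi-1|\le(1+a)^N-1$, the last term has norm at most $Ca$. This constant does not depend on $\zeta$ or $a$. Fix $a$ so that $Ca\le c/2$. Then set

$$p=\min_{2\le N\le N_1}P_N'(0),\qquad C_1=\max\{1,\,5(G+1)/p\}.$$

None of these constants depends on $\delta$.

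To evaluate the middle term of (13), freeze $m$ inside $\Xi_0$ and let $F(\zeta)=\int\Xi_0\,d\pi_\zeta^{\otimes N}$. By (5), the term equals the gradient of $F(\mathbb E\zeta(X))$. Lemma 4.3 and $|f-\max|\le(\log N)/\lambda$ give

$$F(\zeta)=\text{const}-\delta\chi(m)P_N(|\zeta|^2)+E(\zeta).$$

Here $E$ is a polynomial of degree at most $N$ in $(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta)$, bounded by $C/\lambda$ on the unit disc. Its gradient there is consequently also at most $C/\lambda$. Moreover, (3) gives $|\nabla\mathbb E\zeta(X)|\le\sup|\nabla\zeta|+2R_0\le\Omega\omega$. Therefore

$$\mathbb E[\Xi_0\Pi S]=-\delta\chi(m)P_N'(J)\nabla J+O(\Omega\omega/\lambda).$$

Write $y=\omega^2\sigma^2e^{2k(R+3-\rho(m))}$. Then $J_0=e^{-y}$ and $\langle e,\nabla J_0\rangle=2kye^{-y}\ge0$. Using Lemma A.3 and $p\le P_N'(J)\le C$, we conclude that for $2\delta\le\rho(m)\le R+1$,

$$\langle e,\nabla\bar V\rangle\le\langle e,\nabla U\rangle-2C_1p\,\chi(m)\,ye^{-y}+\frac c2+\Omega\Big(\omega^{-1/4}+\frac\omega\lambda\Big).\tag{14}$$

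Choose $\omega=e^{C_2/\delta}$ with $C_2$ large. Then restrict to $\lambda\ge e^{C_3/\delta}$ with $C_3$ large. The last term of (14) is now at most $c$, and $1/(\omega\delta)$ is smaller than any prescribed constant.

Define the position of the front and the barrier radius by

$$\ell_0=R+3+k^{-1}\log(\omega\sigma),\qquad\ell=\min\{R,\max\{2\delta,\ell_0\}\}.$$

Let $\sigma_1$ be the width at which $\ell_0=2\delta$. Then $\sigma_1\ge e^{-C/\delta}$, so $\ell$ is $e^{C/\delta}$-Lipschitz in $v$.

**Removing the randomness.** Let $\mathsf Q(\zeta,\cdot)$ be the quantile function of $\pi_\zeta$. It is jointly continuous, because the densities are at least $\frac12$. Let $T$ be the $1$-periodic tent map onto $[0,1]$. Choose a smooth $z_n:\mathbb R^d\to[0,1]$ within $1/n$ of

$$x\mapsto\mathsf Q\big(\zeta(x),T(nx^{(1)})\big),$$

where $x^{(1)}$ is the first coordinate. Let $V_n$ be the value (4) of the reward $r_n(x)=\tilde r(x,z_n(x))$.

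By the Riemann–Lebesgue lemma, $(X,\,nX^{(1)}\bmod1)$ converges in law to $X$ paired with an independent uniform variable. Hence $(X,z_n(X))$ converges in law to $(X,Z)$, where $Z$ has conditional law $\pi_{\zeta(X)}$. By (5) and uniform integrability, $\nabla V_n\to\nabla\bar V$ pointwise.

Formula (5) and the Lipschitz dependence of $f$ on $1/\lambda$ also show that the $\nabla V_n$ are equicontinuous on the compact set

$$\sigma\in[\sigma_1,1],\qquad\rho(m)\le R+1,\qquad1/\lambda\in[0,1].$$

The convergence is therefore uniform there. Fix $n$ so that the error is at most $c/2$ for every $2\le N\le N_1$, and put $r=r_n$. Then $u=r-r_0$ is smooth and compactly supported, with $0\le u\le(10M+1)\delta$. It depends on neither $\lambda$ nor $N$. For $\sigma\ge\sigma_1$, (14) becomes

$$\langle e,\nabla V\rangle\le\langle e,\nabla U\rangle-2C_1p\,\chi(m)\,ye^{-y}+2c.\tag{15}$$

**Checking the barrier.** Put $h=1/k\le\delta$. We claim that $\langle e,\nabla V\rangle\le-c$ whenever $\ell\le\rho(m)\le\ell+h$. There are four cases.

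1. If $\ell_0\ge R$, then $\rho(m)\ge R$, and the claim follows from (11) and (15).
2. If $6\delta\le\ell_0\le R$, then $\chi(m)=1$ and $y\in[e^{-2},1]$, so $ye^{-y}\ge\frac1{10}$. The right side of (15) is at most $G-(G+1)+2c\le-c$.
3. If $2\delta\le\ell_0\le6\delta$, then $\rho(m)\le7\delta$ and $\sigma\le1/\omega\le c_1\delta$. The claim follows from (12) and (15).
4. If $\ell_0\le2\delta$, then $2\delta\le\rho(m)\le3\delta$ and $\sigma\le1/\omega$. Unless $D\ge\delta/\sigma$, all samples lie where $\chi=0$. Thus (5) gives
$$|\nabla V-\nabla U|\le\frac\delta\sigma\,\mathbb E\big[\sigma|S|\,;\,D\ge\delta/\sigma\big]\le\frac{C\sigma}\delta\le2c,$$
and the claim follows from (12).

**Completing the bound.** By Lemma A.2(b), $\rho(m_{1/2})\le R=\ell(\frac12)$, except with probability $C/\lambda$. After increasing $C_3$, Lemma A.1 applies on $[\frac12,1]$. It gives $\rho(\hat X)\le3\delta\le\varepsilon$, except with additional probability $Ck^3/\lambda$.

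This proves the theorem for $\lambda\ge e^{C_3/\delta}$. For smaller $\lambda$, the stated bound exceeds $1$ once its constant is large enough. ∎

**Remark (bounded rewards).** Potaptchik et al. assume a bounded reward. The proof uses $\nabla V$ only on a fixed ball. By (5), flattening $r_0$ sufficiently far away changes $\nabla V$ on that ball by at most $c/2$, uniformly in $\sigma$ and $\lambda$. The theorem therefore also holds for these bounded truncations.

### A.6 Proof of Corollary 4.2

For $N\ge2$, $x_*\in\mathbb Q^d$ and $j\ge1$, let $\mathcal O_{N,x_*,j}$ consist of the $u\in C_0(\mathbb R^d)$ for which some $\lambda>j$ gives

$$\mathbb P(|\hat X-x_*|<1/j)>1-1/j$$

for both samplers. This set is dense, because $r_0+u$ is confining for every $u\in C_c^\infty$ and Theorem 4.1 applies to it.

It is also open. Fix $\lambda$, let $u'\to u$ uniformly, and couple the samplers using the same randomness. By (6), (7) and Grönwall's inequality, the paths converge on $\{\sigma\ge\sigma_0\}$ for every $\sigma_0>0$. By (6), the remaining displacement tends to zero in probability as $\sigma_0\to0$, uniformly for bounded $\|u'\|_\infty$. Hence the outputs converge in probability.

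By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. Approximating an arbitrary target by rational ones completes the proof. ∎

### A.7 Proof of Theorem 5.1

Use the centre $x_*=x^\circ$ and put $\varepsilon=\kappa/\log\lambda$. Fix $0<\eta<\min(s,1)/8$, and let $R=|x^\circ|+\max(R_1,R_2)$, with $R_1$ chosen for $r_0$. All limits below are uniform over the allowed rewards.

**Reaching the peak.** The radial derivative of $r_0$ is negative and bounded away from zero on compact annuli around $x^\circ$. By (9), there are $\sigma_0\le\eta$ and $c'>0$ such that

$$\langle e,\nabla V_{r_0}\rangle\le-c'\qquad\text{for }\sigma\le2\sigma_0,\quad\eta\le\rho(m)\le R+1.$$

Lemma A.2(a) gives an inward drift for $\rho(m)\ge R$ at every $\sigma$. By (7), $|\nabla V-\nabla V_{r_0}|\to0$ uniformly on $\{\sigma\ge\sigma_0\}$ as $\lambda\to\infty$.

Apply Lemma A.2(b), followed by Lemma A.1 with $h=\eta$. Take a radius that equals $R$ until $\sigma=2\sigma_0$, and then decreases linearly in $v$ to reach $\eta$ at $\sigma=\sigma_0$. With probability $1-o(1)$, we have $\rho(m)\le2\eta$ when $\sigma=\sigma_0$. Condition on this event.

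**Bounding the loss.** Stop at the first later time $\tau$ at which $\rho(m)=s/2$ or $\sigma=1/\lambda$. The drift of $V(v,m_v)$ under (SDE) is

$$\partial_vV+\tfrac12\Delta V+\langle\bar w,\nabla V\rangle+\lambda|\nabla V|^2.$$

Under (ODE) it is

$$\partial_vV+\tfrac12\langle m/v+\bar w,\nabla V\rangle+\tfrac\lambda2|\nabla V|^2.$$

By (6), both are at least $-C(\varepsilon+\sigma)/\sigma^2$ before $\tau$. Integrating over $\sigma^2\in[\lambda^{-2},\sigma_0^2]$ and using $|V-r_0(m)|\le C(\varepsilon+\sigma)$ gives

$$\mathbb E\big[r_0(x^\circ)-r_0(m_\tau)\big]\le C(\eta+\varepsilon\log\lambda)=C(\eta+\kappa),$$

with $C$ independent of $\eta$ and $\kappa$. The integrand is nonnegative, and on the sphere $\rho=s/2$ it is bounded below by a positive constant. By Markov's inequality, the sampler has reached this sphere at time $\tau$ with probability at most $C(\eta+\kappa)$.

**Completing the bound.** After $\sigma=1/\lambda$, equation (6) bounds the total steering displacement by

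$$C\lambda\int_0^{1/\lambda}(\varepsilon+\sigma)\,d\sigma\le C(\varepsilon+1/\lambda)=o(1).$$

The other terms of either sampler act for time $\lambda^{-2}$ and contribute $o(1)$ in probability. The limit superior in the theorem is therefore at most $C(\eta+\kappa)$. Letting $\eta\to0$ proves the claim. ∎
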